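# Efficient estimation of high dimensional single index additive models at typical indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single index additive model (SiAM) combines an unknown function of one linear index with an unknown function of each of $p$ covariates. We show that, for large $p$ and typical indices, the two parts do not interfere with each other. The covariates are bounded, standardized and weakly dependent in the sense of two variance inequalities. Their law is otherwise unknown and may be discrete. For all indices outside a set of spherical measure at most $\exp(-p^{1/100})$, the nonlinear part of the index term is almost orthogonal to the whole additive spline space. This leads to a polynomial time estimator that needs no starting value. Suppose that the link has a Lipschitz derivative and is visible to first or second inverse moments, that splines with $K$ pieces approximate the main effects with negligible bias, that the errors are independent of the covariates, and that $pK\log^{40}n\le n\le\exp(p^{1/100})$. We find the exact asymptotic error of the estimated index. Under normal errors its constant cannot be improved, even if the centered link, the additive part and the covariate law are known. The estimated additive part is equivalent to its oracle counterpart, up to an affine function of the fitted index.

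**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Additive models, concurvity, discrete covariates, identifiability, minimax constant, oracle estimator, single index models.

## 1. Introduction

Additive models capture nonlinear main effects but no interactions. Single index models capture interactions but give all covariates one common nonlinearity. Ma, Lian, Liang and Carroll [17] therefore proposed the hybrid

$$Y=g(\alpha^\top X)+\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad |\alpha|=1. \tag{1}$$

They asked when its two parts can be told apart, whether they can be treated alike, and whether fitting both loses anything when one would suffice.

Their theory concerns a fixed number of continuous covariates, and it assumes that the estimator already lies near the truth. In their experiments, a small perturbation of the starting value appears to prevent convergence to the true parameter. They leave open the high dimensional case and the adaptive choice between SiAM and its submodels. High dimension is the reason for using either component model, and it is also where the hybrid looks most fragile. The additive part has of the order of $pK$ spline coefficients with which to imitate the index term, and the index must be found by a nonconvex search.

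We show that, for most indices, high dimension removes both difficulties. We assume bounded, weakly dependent covariates, such as a well conditioned Gaussian copula with continuous or discrete margins. There are three results.

1. For all $\alpha$ outside a very small set, the first two moments of *all additive splines*, given $\alpha^\top X$, are nearly those of jointly normal variables. This persists when $\alpha^\top X$ is localized to extremely short intervals (Theorem 2.1).
2. For these $\alpha$, under the conditions on the link, spline bias, errors and sample size listed in the abstract, a spectral step and $O(\log n)$ linear regressions give, up to sign,
$$|\widehat\alpha-\alpha|^2=\{1+o_P(1)\}\frac{\sigma^2\operatorname{tr}(\Sigma^{-1})}{n\operatorname{var}g'(Z)}.$$
Here $\Sigma=\operatorname{cov}X$, $\sigma^2=\operatorname{var}\varepsilon$ and $Z\sim N(0,1)$. The nonlinear main effects are estimated, to first order, as if the index term were known. If the model is additive, the procedure recognizes this (Theorems 4.1 and 4.2).
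3. For normal errors, this constant is optimal over the same set of indices, even when the centered link and the additive part are known (Theorem 4.3).

Diaconis and Freedman [6] studied the approximate normality of typical projections. Hall and Li [9] showed that $E(X\mid\alpha^\top X)$ is typically almost linear. Leeb [14] and Steinberger and Leeb [20] added conditional variances, assuming a Lebesgue density and conditions on Gram matrix moments. These are the closest predecessors of Theorem 2.1. They concern the moments of linear functions of $X$, whereas we need uniformity over a nonlinear space whose dimension may exceed every power of $p$. Our proof adapts the second order correlation condition of [3] and the averaging of characteristic functions over directions used in [3, 11]. The role of angles between function spaces in additive regression is developed in [21, 23].

For pure single index models, iterative refinement gives the root-$n$ rate in fixed dimension [10]. High dimensional results for links that need not be monotone are available for Gaussian or elliptical designs [5, 7, 18], and for a known link under spherical or nearly Gaussian designs [4]. Our starting step uses the inverse moments of Li [15, 16], with transformed responses as in [5, 18]. To our knowledge, the exact constant for an unknown dependent design is new even when all $m_j$ are linear.

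Section 2 treats the separation of the two parts. Section 3 defines the estimator, Section 4 gives its properties, and Section 5 discusses limitations. The formal conditions and all proofs are in the Appendix.

## 2. The model and identifiability

We observe $n$ independent copies of $(X,Y)$ from (1), with $EX_j=0$ and $EX_j^2=1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P_X)$ norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The variable $Z$ is standard normal, independent of $\varepsilon$, with density $\varphi$.

An affine function of $U=\alpha^\top X$ can be assigned to either part of (1). We assign it to the additive part by putting

$$G(u)=g(u)-Eg(Z)-uEg'(Z),\qquad \psi=G',\qquad \kappa^2=E\psi(Z)^2=\operatorname{var}g'(Z).$$

Then $EG(Z)=EZG(Z)=E\psi(Z)=0$, and

$$Y=G(U)+m(X)+\varepsilon \tag{2}$$

with $m$ additive. We call $G$ the centered link.

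Our design condition (C1) is that $|X_j|\le\Lambda$ and, for all square integrable $F$ and $\mu_j$,

$$\operatorname{var}F(X)\le\Lambda\sum_jE\operatorname{var}\{F(X)\mid X_{-j}\},\qquad \sum_j\operatorname{var}\mu_j(X_j)\le\Lambda\operatorname{var}\sum_j\mu_j(X_j). \tag{3}$$

The first inequality is the Efron–Stein inequality up to a constant. The second is the usual stability condition for an additive model. Neither involves the index or requires a density. Examples are given in Appendix A.1.

Let $V_j$ consist of the piecewise polynomials in $X_j$ of degree at most $q$ on a given partition into at most $K$ intervals. Put $V=V_1+\dots+V_p$ and $D=\dim V-1$. Condition (C2) is the standard bound on the supremum norm in $V_j$. Throughout, $C,c>0$ depend only on $\Lambda$ and $q$.

Decompose $\mu\in V$ orthogonally as $\mu=\mu_0+\mu_1U/\|U\|+\mu^\perp$, with scalars $\mu_0,\mu_1$. For $\mu,\nu\in V$ put

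$$Q_{\mu\nu}(u)=(\mu_0+\mu_1u)(\nu_0+\nu_1u)+E(\mu^\perp\nu^\perp).$$

This would equal $E(\mu\nu\mid U/\|U\|=u)$ if $\mu,\nu,U$ were jointly normal.

**Theorem 2.1.** *Assume (C1), (C2), $pK\le\exp(p^{1/100})$ and $p\ge p_0(\Lambda,q)$. There is a set $\mathcal A=-\mathcal A$ of unit vectors, depending only on $P_X$ and $V$, with uniform probability at least $1-\exp(-p^{1/100})$ and the following property. For every $\alpha\in\mathcal A$, unit vector $a$, pair $\mu,\nu\in V$, number $n\in[pK,\exp(p^{1/100})]$ and integrable function $\omega$ of finite total variation $\operatorname{TV}(\omega)$,*

$$\Big|E\{\omega(a^\top X)\mu\nu\}-\int\omega Q_{\mu\nu}\varphi\Big|\le C\|\mu\|\|\nu\|\Big\{p^{-2/5}\int|\omega|+\Big(|a-\alpha|\log n+\frac1n\Big)\operatorname{TV}(\omega)\Big\}. \tag{4}$$

The factor $p^{-2/5}$ multiplies only $\int|\omega|$. The bound therefore remains useful for very narrow weights $\omega$, even with binary covariates. This is what allows an estimation error far smaller than the error of the normal approximation.

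**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $\alpha\in\mathcal A$. If $\omega$ is locally Lipschitz and $|\omega(u)|+|\omega'(u)|\le B(1+u^4)$, then*

$$\Big|E\{\omega(U)\mu\nu\}-\int\omega Q_{\mu\nu}\varphi\Big|\le CBp^{-1/3}\|\mu\|\|\nu\|. \tag{5}$$

*In particular, if $g'$ is $\Lambda$-Lipschitz, then*

$$\sup_{\mu\in V,\ \|\mu\|=1}|E\{G(U)\mu\}|\le Cp^{-1/3},\qquad \big|\|G(U)\|^2-EG(Z)^2\big|\le Cp^{-1/3}. \tag{6}$$

Appendix A.1 of [17] gives one SiAM whose additive approximation is zero. By (6), such blindness is typical in high dimension: an additive fit sees essentially only the affine part of $g$.

## 3. Estimation

Put $L=\lceil\log n\rceil$, $R=\lfloor(\log L)^{1/2}\rfloor$ and $n_0=\lfloor n/L^2\rfloor$. A *block* is a set of $n_0$ observations not used before, and "ave" is the average over the current block.

**Step I.** On one block, compute the least squares fit $\widetilde m$ of $Y$ in $V$, and $\widehat\Sigma=\operatorname{ave}XX^\top$. For later observations put $\widetilde Y=Y-\widetilde m(X)$.

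**Step II.** For integers $|k|\le L^2$ let $T_k(y)=\min\{1,\max(0,Ly-k)\}$. On a second block, form the $p\times(p+1)$ matrices

$$\widehat M_k=\operatorname{ave}\ T_k(\widetilde Y)\,\big(X,\ XX^\top-\widehat\Sigma\big).$$

If all have operator norm at most $L^{-2}$, stop and report the additive least squares fit from the whole sample. Otherwise take the matrix of largest norm and its leading left singular vector $\widehat s$. Set $a_0=\widehat\Sigma^{-1}\widehat s/|\widehat\Sigma^{-1}\widehat s|$.

On a third block, estimate $\psi$. With $k_0(x)=\frac{15}{16}(1-x^2)_+^2$, put

$$\widehat\psi(u)=\operatorname{ave}\ \omega_u(a_0^\top X)\widetilde Y,\qquad \omega_u(x)=-L^8k_0'\{L^4(x-u)\}/\varphi(x),$$

for $u\in L^{-4}\mathbb Z\cap[-R,R]$, and interpolate linearly.

**Step III.** Let $\delta_t=2^{-t}L^{-16}$, and let $t_*$ be the first $t\ge0$ with $\delta_t\le L^3(p/n)^{1/2}$. For $t=0,\dots,t_*$, minimize

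$$\sum_{i:\ |a_t^\top X_i|\le R}\big\{Y_i-\gamma(a_t^\top X_i)-\mu(X_i)-\widehat\psi(a_t^\top X_i)\,v^\top X_i\big\}^2, \tag{7}$$

where $X_i$ is the covariate vector of observation $i$. The sum runs over a new block when $t<t_*$, and over all remaining observations when $t=t_*$. The function $\gamma$ is continuous and piecewise linear on $[-R,R]$ with mesh $h_t=1/\lceil\delta_t^{-2/3}\rceil$. The other unknowns satisfy $\mu\in V$ and $v^\top\widehat\Sigma a_t=0$. Set $a_{t+1}=(a_t+\widehat v)/|a_t+\widehat v|$.

The output is $\widehat\alpha=a_{t_*+1}$, together with the function $\widehat m\in V$ from the last fit. To estimate the link, repeat the last fit with mesh $\max(h_{t_*},1/\lceil n^{1/5}\rceil)$ and call the fitted spline $\widehat G$.

The main operations are $O(L^2)$ singular value decompositions and $O(L)$ linear least squares problems, so the running time is polynomial in $n$.

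## 4. Asymptotic properties

Limits are taken as $p\to\infty$ along any sequence of models with $\Lambda$ and $q$ fixed. Condition (C3) requires a Lipschitz $g'$, independent errors with four moments, and squared spline bias $o(p/n)$. Condition (C4) requires that first or second inverse moments detect the link. Condition (C5) is $pK\log^{40}n\le n\le\exp(p^{1/100})$. Put

$$\mathcal R_n=\frac{\sigma^2\operatorname{tr}(\Sigma^{-1})}{n\kappa^2}.$$

**Theorem 4.1.** *Under Conditions (C1)–(C5), for $\alpha\in\mathcal A$ and with $\widehat\alpha$ oriented so that $\widehat\alpha^\top\alpha\ge0$,*

$$\widehat\alpha-\alpha=\frac{\Sigma^{-1}}{n\kappa^2}\sum_{i=1}^n\psi(\alpha^\top X_i)X_i\varepsilon_i+o_P\{(p/n)^{1/2}\} \tag{8}$$

*in Euclidean norm, and $|\widehat\alpha-\alpha|^2/\mathcal R_n\to1$ in probability.*

Let $\widehat m^{\rm OR}$ be the least squares fit of $Y-G(U)$ in $V$, computed from all $n$ observations.

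**Theorem 4.2.** *(i) Under the assumptions of Theorem 4.1, there is a random affine function $l$ such that*

$$\|\widehat m+l(a_{t_*}^\top X)-\widehat m^{\rm OR}\|^2=o_P(D/n),\qquad \|\widehat m^{\rm OR}-m\|^2=\{1+o_P(1)\}\sigma^2D/n.$$

*(ii) Under the same assumptions,*

$$\inf_{l\ {\rm affine}}\int_{-R}^R(\widehat G-G-l)^2\varphi=O_P\{(n^{-4/5}+p/n)\log^6n\}.$$

*(iii) If (C1)–(C3) and (C5) hold and $g$ is affine, then the procedure stops in Step II with probability tending to one.*

The function $l$ in (i) reflects the ambiguity described before (2). It does not affect the nonlinear part of any $m_j$.

**Theorem 4.3.** *Assume (C1), $n/p\to\infty$, that $g'$ is $\Lambda$-Lipschitz with $\kappa\ge1/\Lambda$, and that $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ with $\sigma^2\in[1/\Lambda,\Lambda]$. In (2), let $G$, $m$, $\sigma$ and $P_X$ be given, and draw $\alpha$ uniformly from the sphere. For every estimator $\widetilde\alpha$ and every $\epsilon\in(0,1)$,*

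$$P\Big\{\min_\pm|\widetilde\alpha\pm\alpha|^2\le(1-\epsilon)\mathcal R_n\Big\}\to0.$$

**Remark 1.** The probability of $\mathcal A$ tends to one. Hence, under (C1)–(C5) with normal errors, $\mathcal R_n$ is the exact asymptotic minimax error over $\mathcal A$, in probability. Allowing $p$ nonlinear main effects costs nothing to first order relative to the partially linear single index model. A pure single index model can carry further information in the linear part of $g$, but a free linear term already removes that information.

**Remark 2.** Condition (C4) holds if $|Eg''(Z)|$ is bounded away from zero. It thus covers all convex links with $\Lambda$-Lipschitz derivative and $\kappa$ bounded below, because $\kappa^2\le Eg''(Z)^2\le\Lambda Eg''(Z)$. It is a quantitative form of the requirement that the generative exponent of [5] be at most two. For Gaussian designs and larger exponents, [5] gives statistical query and low degree lower bounds of order at least $p^{3/2}$ on the sample size.

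**Remark 3.** If each covariate has a bounded number of levels, with probabilities bounded below, then $V$ can be taken to contain every additive function. There is no spline bias, and $n\ge Cp\log^{40}n$ suffices for the lower bound in (C5). For continuous covariates as in Appendix A.1, suppose the $m_j$ have bounded Hölder norms of order $r\le q+1$. By (3) the squared bias is $O(pK^{-2r})$. Conditions (C3) and (C5) can then be met whenever $\log^{100}n\le p\le n^{1-1/(2r)-\epsilon}$. No sparsity is needed.

For inference, let $\widehat\kappa^2=\int_{-R}^R\widehat\psi^2\varphi$, and let $\widehat\sigma^2$ be the mean squared residual in round $t_*$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.1, for every $x>0$,*

$$\frac1p\sum_{j=1}^pP\Big[|\widehat\alpha_j-\alpha_j|\le x\widehat\sigma\{(\widehat\Sigma^{-1})_{jj}/(n\widehat\kappa^2)\}^{1/2}\Big]\to P(|Z|\le x).$$

## 5. Discussion

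For weakly dependent covariates and typical indices, the two parts of SiAM become orthogonal as $p$ grows. An additive fit then removes the main effects while preserving the interaction, and inverse moments locate the index. Approximate normality serves to start the iteration and to control its conditioning. The regressions (7) remove the bias that this approximation would otherwise leave.

Some exceptional set is unavoidable, since (1) is additive when $\alpha$ is a coordinate vector. Our results make no claim about a prescribed direction, and they do not cover sparse indices. Corollary 4.4 concerns average coverage only. The exponents $40$ and $1/100$ and the tuning constants were chosen to keep the proofs short, so the theorems give no guidance at moderate $p$. Sparse indices, links that violate (C4), and covariates with strong common factors remain open.

## Appendix

### A.1. Examples of designs

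Independent covariates satisfy (3) by the Efron–Stein inequality. More generally, let $X_j=f_j(W_j)$ for measurable $f_j$, where $W\sim N(0,\Omega)$ and the correlation matrix $\Omega$ has eigenvalues in $[1/\Lambda_0,\Lambda_0]$. After standardization this includes the simulation design of [17]. Both inequalities are known in this setting (see [2, 8]), and we recall the arguments.

Write $W=\Omega^{1/2}\xi$, and let $u_j$ be the normalized $j$th column of $\Omega^{-1/2}$. On the $k$th Wiener chaos of $\xi$, conditioning on $W_{-j}$ acts as $(I-u_ju_j^\top)^{\otimes k}$. For $k\ge1$,

$$\sum_j\{I-(I-u_ju_j^\top)^{\otimes k}\}\succeq\sum_ju_ju_j^\top\otimes I^{\otimes(k-1)}\succeq\Lambda_0^{-2}I.$$

Conditioning on $X_{-j}$ instead of $W_{-j}$ only increases the mean conditional variance. This gives the first inequality. The second follows from Hermite expansion, because by Schur's product theorem every entrywise power of $\Omega$ has smallest eigenvalue at least $1/\Lambda_0$.

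Condition (C2) below holds for equal length intervals when $X_j$ has a density bounded above and below on an interval. It also holds when $X_j$ has at most $K$ values, each of probability at least $1/(\Lambda K)$.

### A.2. Assumptions

The constants $\Lambda\ge1$ and $q\ge1$ are fixed.

**(C1)** $EX_j=0$, $EX_j^2=1$, $|X_j|\le\Lambda$, and (3) holds.

**(C2)** Every $\mu_j\in V_j$ satisfies $\mu_j(X_j)^2\le\Lambda K\|\mu_j\|^2$ almost surely. Functions that agree almost surely are identified.

**(C3)** The derivative $g'$ is $\Lambda$-Lipschitz. The error is independent of $X$, with $E\varepsilon=0$, $\sigma^2\ge1/\Lambda$ and $E\varepsilon^4\le\Lambda$. The projection $m_V$ of $m$ on $V$ satisfies $b_n:=\|m-m_V\|=o\{(p/n)^{1/2}\}$.

**(C4)** For some 1-Lipschitz function $T$, which need not be known,
$$|E[T\{G(Z)+\varepsilon\}Z]|+|E[T\{G(Z)+\varepsilon\}(Z^2-1)]|\ge1/\Lambda.$$

**(C5)** $pK\log^{40}n\le n\le\exp(p^{1/100})$.

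By (3), the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. By (C3), $|\psi(u)|\le C(1+|u|)$ and $|G(u)|\le C(1+u^2)$. Subtracting $T(\varepsilon)$ inside the expectations in (C4) shows that $EG(Z)^2\ge c$. The Gaussian Poincaré inequality then gives $\kappa\ge c$.

### A.3. Preliminary inequalities

We use four published inequalities.

**(F1)** [19] If $\theta,\zeta$ are independent copies of a centered normal vector, and $\Delta$ is a smooth map into a finite dimensional normed space with polynomially bounded derivative, then $E\|\Delta(\theta)-E\Delta(\theta)\|\le\frac\pi2E\|\partial_\zeta\Delta(\theta)\|$.

**(F2)** [22, Theorem 4.1.1] For complex $D\times D$ matrices $N_k$ and independent standard normal $Z_k$, $E\|\sum Z_kN_k\|_{\rm op}\le\{2v\log(2D)\}^{1/2}$, where $v=\max(\|\sum N_k^*N_k\|_{\rm op},\|\sum N_kN_k^*\|_{\rm op})$.

**(F3)** [22, Theorem 6.1.1] For $N$ independent copies of $z\in\mathbb R^d$ with $|z|^2\le B$ and $\|Ezz^\top\|_{\rm op}\le C$, and for $0<x\le1$, $P(\|\operatorname{ave}zz^\top-Ezz^\top\|_{\rm op}>x)\le2d\exp(-cNx^2/B)$.

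**(F4)** [13] If $J$ is $B$-Lipschitz on the unit sphere of $\mathbb R^p$, then $P(J>EJ+x)\le2\exp(-cpx^2/B^2)$ under the uniform law.

Put $\ell=p^{1/100}$, so that $\log(pK)\le\ell$. Let $\Phi=\Phi(X)\in\mathbb R^D$ be an orthonormal basis of the centered elements of $V$. Put $\bar\Phi=(1,\Phi^\top)^\top$ and $\Gamma=EX\Phi^\top$. Since $V$ contains the linear functions, $X=\Gamma\Phi$ and $\Gamma\Gamma^\top=\Sigma$.

**Lemma A.1.** *Under (C1) and (C2), with $pK\le e^\ell$:*

*(a) If changing $x_j$ changes $F(x)$ by at most $c_j$ on $[-\Lambda,\Lambda]^p$, and $\sum c_j^2\le1$, then $P(|F-EF|>x)\le Ce^{-cx}$. In particular, $v^\top X/|v|$ and $(|X|^2-p)/\sqrt p$ have such tails.*

*(b) $|\bar\Phi|^2\le CpK$. If $P(|W|>x)\le Ce^{-cx}$, then $E(|W|^k\mu^2)\le C\ell^k\|\mu\|^2$ for $\mu\in V$ and $k=1,2$.*

*(c) For every complex $F\in L^2(P_X)$, $\|E\{F(\Phi X^\top-\Gamma^\top)\}\|_F\le C\ell\|F\|$.*

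*Proof.* (a) We follow the argument of [1]. Let $EF=0$ and $H(t)=Ee^{tF}$. Comparing two conditionally independent copies of $X_j$ gives

$$\operatorname{var}(e^{tF/2}\mid X_{-j})\le\tfrac14t^2c_j^2E(e^{tF}\mid X_{-j}).$$

Hence $H(t)\le(1-\Lambda t^2/4)^{-1}H(t/2)^2$ for $|t|\le\Lambda^{-1/2}$. Iterating, and using $H(2^{-k}t)^{2^k}\to1$, gives $H(\pm\Lambda^{-1/2})\le C$.

(b) Write $\mu-E\mu$ as a sum of centered elements of the $V_j$. Then (C2), the Cauchy–Schwarz inequality and the second part of (3) give $\mu^2\le CpK\|\mu\|^2$. For the second claim, split the expectation at $|W|=C'\ell$ with $C'$ large, and use this bound on the upper part.

(c) By duality, it suffices to prove $\operatorname{var}(X^\top A\Phi)\le C\ell^2\|A\|_F^2$ for real $A$. Write $(A\Phi)_k=\nu^k=\sum_j\nu_j^k(X_j)$ with centered $\nu_j^k\in V_j$. By (3), $\sum_{j,k}\|\nu_j^k\|^2\le\Lambda\|A\|_F^2$. The terms of $X^\top A\Phi$ that involve $X_j$ are

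$$X_j\nu^j+\sum_{k\ne j}X_k\nu_j^k(X_j).$$

The first has second moment at most $\Lambda^2\|\nu^j\|^2$.

For the second, take an orthonormal basis $(B_i)$ of $V_j$ in which each function is supported on one interval. The term equals $\sum_iB_i(X_j)v_i^\top X$ for vectors with $\sum_i|v_i|^2\le\sum_k\|\nu_j^k\|^2$. At most $q+1$ basis functions are nonzero at a point. By (b), its second moment is therefore at most

$$(q+1)\sum_iE\{B_i^2(v_i^\top X)^2\}\le C\ell^2\sum_k\|\nu_j^k\|^2.$$

Sum over $j$ and apply the first part of (3). ∎

### A.4. Proofs of Theorem 2.1 and Corollary 2.2

With $e_t=e^{-t^2/2}$, define

$$\Psi(t,\theta)=E(e^{it\theta^\top X}\bar\Phi\bar\Phi^\top),\qquad \Psi^\circ(t,\lambda)=e_t\begin{pmatrix}1&it\lambda^\top\\ it\lambda&I-t^2\lambda\lambda^\top\end{pmatrix}.$$

Put $\lambda_\alpha=\Gamma^\top\alpha/|\Gamma^\top\alpha|$, so that $U/\|U\|=\lambda_\alpha^\top\Phi$. The bilinear form of $\Psi^\circ(t,\lambda_\alpha)$ at $(\mu,\nu)$ is the Fourier transform of $Q_{\mu\nu}\varphi$. Let $\mathcal A$ be the set of unit vectors for which

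$$\int_{|t|\le e^\ell}\|\Psi(t,\alpha)-\Psi^\circ(t,\lambda_\alpha)\|_{\rm op}\,dt\le2p^{-2/5}. \tag{A.1}$$

This set is symmetric. We first bound its measure and then deduce (4).

*Low frequencies.* Let $\theta,\zeta$ be independent $N(0,I/p)$ vectors, and let $\mathbb E$ denote expectation over them. Put $\lambda=\Gamma^\top\theta$, $\lambda'=\Gamma^\top\zeta$, $w=e^{it\theta^\top X}$ and $y=E(w\Phi)$. Bessel's inequality gives $|y|\le1$. The blocks of $\Psi(t,\theta)-\Psi^\circ(t,\lambda)$ are

$$\Delta_0=Ew-e_t,\qquad \Delta_1=y-ite_t\lambda,\qquad \Delta_2=E(w\Phi\Phi^\top)-e_t(I-t^2\lambda\lambda^\top).$$

Put $\eta=\ell^2p^{-1/2}$. We have $\mathbb Ew=\exp\{-t^2|X|^2/(2p)\}$, which differs from $e_t$ by at most $t^2\big||X|^2/p-1\big|$. Also $\mathbb E\lambda=0$ and $\|\mathbb E\lambda\lambda^\top\|_{\rm op}\le C/p$. By Lemma A.1(a,b), each $\mathbb E\Delta_k$ has norm at most $Ct^2\eta$.

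Differentiating with respect to $\theta$ in the direction $\zeta$ gives

$$\begin{aligned}
\partial_\zeta\Delta_0&=it\,\zeta^\top\Gamma y,\\
\partial_\zeta\Delta_1&=it\,\Delta_0\lambda'+it\,E\{w(\Phi X^\top-\Gamma^\top)\}\zeta,\\
\partial_\zeta\Delta_2&=it(\lambda'\Delta_1^\top+\Delta_1\lambda'^\top)+it\,N(\zeta),
\end{aligned}$$

where

$$N(\zeta)=E\{w(\zeta^\top X)\Phi\Phi^\top\}-\lambda'y^\top-y\lambda'^\top=\sum_k\zeta_kN_k.$$

By (F1), Lemma A.1(c) and the independence of $\theta$ and $\zeta$, we obtain in turn

$$\mathbb E|\Delta_0|\le C(1+|t|)^2\eta,\qquad \mathbb E|\Delta_1|\le C(1+|t|)^3\eta.$$

To bound $N(\zeta)$, take a complex unit vector $x$ and put $\mu=\Phi^\top x$. Then

$$N(\zeta)x=\big[E\{w\mu(\Phi X^\top-\Gamma^\top)\}-y(\Gamma x)^\top\big]\zeta.$$

By Lemma A.1(c), the matrix in brackets has Frobenius norm at most $C\ell$. Thus $\sum_k|N_kx|^2\le C\ell^2$ for all such $x$ and all $\theta$. Each $N_k$ is symmetric, so $\sum N_kN_k^*$ is the complex conjugate of $\sum N_k^*N_k$. Now (F2) gives $\mathbb E\|N(\zeta)\|_{\rm op}\le C\eta$. A third application of (F1) yields

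$$\mathbb E\|\Psi(t,\theta)-\Psi^\circ(t,\lambda)\|_{\rm op}\le C(1+|t|)^4\eta. \tag{A.2}$$

The vector $\alpha=\theta/|\theta|$ is uniform on the sphere. Let $J(\alpha)$ be the part of the integral in (A.1) over $|t|\le\ell$. By Lemma A.1(b), $\Psi(t,\cdot)$ is $C|t|\ell$-Lipschitz. Moreover $\mathbb E|\theta-\alpha|\le Cp^{-1/2}$, and $\mathbb E\big||\lambda|^2-1\big|\le Cp^{-1/2}$ because $\operatorname{tr}\Sigma=p$. Hence (A.2) gives $\mathbb EJ\le C\ell^7p^{-1/2}=Cp^{-0.43}$.

The map $\alpha\mapsto\lambda_\alpha$ is $C$-Lipschitz, so $J$ is $C\ell^3$-Lipschitz. By (F4), $J\le p^{-2/5}$ except with probability at most $2\exp(-c\ell^8)$.

*High frequencies.* Let $X'$ be an independent copy of $X$. Given $X'$, the variable $|X-X'|^2$ has mean at least $p$. Lemma A.1(a) gives $P(|X-X'|^2<p/2)\le Ce^{-c\sqrt p}$. Therefore

$$\mathbb E\|\Psi(t,\theta)\|_F^2=E\big[\{\bar\Phi(X)^\top\bar\Phi(X')\}^2e^{-t^2|X-X'|^2/(2p)}\big]\le Ce^{2\ell}\big(e^{-t^2/4}+e^{-c\sqrt p}\big).$$

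Except with probability $Ce^{-cp}$, we have $1/2\le|\theta|\le2$. In that case

$$\int_{\ell\le|t|\le e^\ell}\|\Psi(t,\alpha)\|_{\rm op}\,dt\le2\int_{\ell/2\le|t|\le2e^\ell}\|\Psi(t,\theta)\|_F\,dt.$$

For large $p$, the right side has mean at most $e^{-c\ell^2}$. The integral of $\|\Psi^\circ(t,\lambda_\alpha)\|_{\rm op}$ over $|t|\ge\ell$ obeys the same bound. Markov's inequality now shows that (A.1) fails with probability at most $e^{-\ell}$.

*Inversion.* Fix $\alpha\in\mathcal A$. By polarization and homogeneity, it suffices to take $\mu=\nu$ with $\|\mu\|=1$. Define the probability measure $P_\mu(S)=E(\mu^21\{U\in S\})$. The probability density $q_\mu=Q_{\mu\mu}\varphi$ is bounded by $C$.

Let $k_n$ be the density proportional to $\{\sin(nx/4)/(nx/4)\}^4$. Its Fourier transform vanishes outside $[-n,n]$, its first absolute moment is at most $C/n$, and $k_n\ge cn$ on $[-1/n,1/n]$. Fourier inversion and (A.1) give

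$$\sup|P_\mu*k_n-q_\mu*k_n|\le p^{-2/5}. \tag{A.3}$$

In particular $P_\mu*k_n\le C$, so $P_\mu$ gives mass at most $C(d+1/n)$ to any interval of length $2d$. Bound the oscillation of $\omega$ on an interval by its variation there, and apply Fubini's theorem. This gives

$$\int\sup_{|x|\le d}|\omega(u+x)-\omega(u)|\,P_\mu(du)\le C(d+1/n)\operatorname{TV}(\omega). \tag{A.4}$$

The same bound holds for $q_\mu$. Convolving either measure with $k_n$ therefore changes the integral of $\omega$ by at most $C\operatorname{TV}(\omega)/n$. Together with (A.3), this proves (4) for $a=\alpha$.

For general $a$, take $d=C'|a-\alpha|\log n$ with $C'$ so large that $P\{|(a-\alpha)^\top X|>d\}\le n^{-2}$. Off this event use (A.4). On it use $\mu^2\le Cn$ and $\sup|\omega|\le\operatorname{TV}(\omega)$. This proves Theorem 2.1.

For (5), apply (4) with $a=\alpha$ and $n=e^\ell$ to $\omega1_{[-C'\ell,C'\ell]}$. The error is at most $CB\ell^5p^{-2/5}\|\mu\|\|\nu\|$, and $\ell^5p^{-2/5}\le p^{-1/3}$. By Lemma A.1(a,b), the omitted tails contribute at most $CBe^{-\ell}\|\mu\|\|\nu\|$ when $C'$ is large. Finally, (6) follows by taking $\omega=G$ with $\nu=1$, and then $\omega=G^2$ with $\mu=\nu=1$. ∎

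We record the case of linear $\mu$ and $\nu$. Put $s=\Sigma\alpha/\|U\|$, so that $c\le|s|\le C$. By (5), with errors $O(Bp^{-1/3})$ in Euclidean and operator norm,

$$E\{\omega(U)X\}\approx E\{\omega(Z)Z\}s,\qquad E\{\omega(U)XX^\top\}\approx E\omega(Z)\,\Sigma+E\{\omega(Z)(Z^2-1)\}ss^\top. \tag{A.5}$$

### A.5. Proofs of Theorems 4.1 and 4.2

By (C5), $pK/n_0\le CL^{-38}$ and $p^{-1/3}\le CL^{-33}$.

**Lemma A.2.** *Under the assumptions of Theorem 4.1, with probability tending to one the procedure does not stop and, after replacing $(\alpha,G)$ by $(-\alpha,G(-\cdot))$ if necessary,*

$$|a_0-\alpha|\le L^{-16},\qquad \|\widehat\Sigma-\Sigma\|_{\rm op}\le L^{-16},\qquad \sup_{|u|\le R}|\widehat\psi(u)-\psi(u)|\le CL^{-4}. \tag{A.6}$$

*Proof.* On the first block, (F3) gives $\operatorname{ave}\bar\Phi\bar\Phi^\top=I+o_P(1)$ and $\|\widehat\Sigma-\Sigma\|_{\rm op}=O_P(L^{-18})$. The vector $\operatorname{ave}\bar\Phi\{G(U)+m-m_V+\varepsilon\}$ has mean of norm $O(p^{-1/3})$ by (6), and total variance $O(pK/n_0)$. Hence

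$$\|\widetilde m-m\|=O_P(L^{-19}).$$

Condition on the first block. By (F3) applied to $z=T_k(\widetilde Y)^{1/2}(1,X^\top)^\top$, all $\widehat M_k$ are simultaneously within $O_P(L^{-18})$ of their means. Replacing $\widetilde Y$ by $G(U)+\varepsilon$ changes these means by at most $CL\|\widetilde m-m\|$, because linear forms in $X$ have bounded fourth moments. Apply (5) and (A.5) to $\omega(u)=ET_k\{G(u)+\varepsilon\}$, for which $B=CL$. We obtain

$$\max_k\|\widehat M_k-s(\beta_{1k},\ \beta_{2k}s^\top)\|_{\rm op}=O_P(L^{-18}), \tag{A.7}$$

where $\beta_{1k},\beta_{2k}$ are the two expectations in (C4) with $T_k$ in place of $T$.

Interpolate $T$ linearly at the points $k/L$, $|k|\le L^2$, and extend the interpolant by constants. It equals a constant plus $\sum c_kT_k$, with $\sum|c_k|\le2L$. Its error at $y$ is at most $1/L+(|y|-L)_+$, which tends to zero in mean square at $y=G(Z)+\varepsilon$. Thus (C4) implies $\max_k(|\beta_{1k}|+|\beta_{2k}|)\ge c/L$.

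With probability tending to one, the procedure therefore continues. The selected matrix is within $O_P(L^{-18})$ of a rank one matrix with range spanned by $s$ and norm at least $c/L$. So $\widehat s$ is within $O_P(L^{-17})$ of $\pm s/|s|$, and $a_0$ is within $O_P(L^{-17})$ of $\pm\alpha$. Condition on the first two blocks, and relabel so that the sign is positive.

Since $1/\varphi\le CL^{1/2}$ on the support of $\omega_u$, we have $|\omega_u|\le CL^{8.5}$ and $|\omega_u'|\le CL^{12.5}$. Uniformly over the grid, the conditional mean of $\widehat\psi(u)$ is thus

$$E\{\omega_u(U)G(U)\}+O_P(L^{8.5-19}+L^{12.5-17}).$$

By (5), the first term is $\int\omega_uG\varphi+O(L^{12.5-33})$. Integration by parts gives $\int\omega_uG\varphi=\psi(u)+O(L^{-4})$. There are at most $L^5$ grid points, and the conditional variances are uniformly $O_P(L^{17}/n_0)$, so the largest sampling error is $o_P(L^{-4})$. Linear interpolation adds $O(L^{-4})$. ∎

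If $g$ is affine, then $G=0$. The argument for (A.7) gives $\max_k\|\widehat M_k\|_{\rm op}=O_P(L^{-18})$, with the independence of $\varepsilon$ and $X$ replacing Corollary 2.2. This proves Theorem 4.2(iii).

We now analyze one regression (7), conditionally on all earlier blocks. Write $a$ for the current index, $h$ for the mesh, $N\ge n_0$ for the number of new observations, and $\chi=1\{|a^\top X|\le R\}$. Assume (A.6) and

$$|a-\alpha|\le\delta,\qquad n^{-1/2}\le\delta\le L^{-16},\qquad 1\le1/h\le\lceil\delta^{-2/3}\rceil. \tag{A.8}$$

Let $V^\perp$ be the orthogonal complement of $\{1,U\}$ in $V$. Since $a^\top\Sigma\alpha\ne0$, we have $V=\operatorname{span}(1,a^\top X)\oplus V^\perp$. The first summand can be absorbed in $\gamma$. The regression space therefore consists of the functions

$$\chi\{\gamma(a^\top X)+\mu+\widehat\psi(a^\top X)v^\top X\},\qquad \mu\in V^\perp,\quad v^\top\widehat\Sigma a=0. \tag{A.9}$$

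Give the triples $(\gamma,\mu,v)$ the squared norm

$$\int_{-R}^R\gamma^2\varphi+\|\mu\|^2+\kappa^2v^\top\Sigma v.$$

Choose an orthonormal basis of each of the three factors, and let $z(X)$ be the vector of the corresponding functions (A.9).

**Lemma A.3.** *Under the assumptions of Theorem 4.1, uniformly under (A.6) and (A.8), $Ezz^\top=I+o(1)$ in operator norm. With conditional probability at least $1-1/n$, also $H:=\operatorname{ave}zz^\top=I+o(1)$.*

*Proof.* Take a triple of norm one. Replacing $\widehat\psi$ by $\psi$ changes (A.9) by $O(L^{-4})$ in $L^2$. For $\nu=v^\top X$ we have $\nu_0=0$ and $\nu_1=v^\top\Sigma\alpha/\|U\|=O(L^{-16})$.

Expand the square of (A.9), and apply (4) to its six terms. The weights $\omega$ are the restrictions to $[-R,R]$ of $\gamma^2$, $\gamma$, $\gamma\psi$, $1$, $\psi$ and $\psi^2$. For piecewise linear $\gamma$,

$$\int\gamma^2\le CL^{1/2},\qquad \sup\gamma^2\le Ch^{-1}\int\gamma^2,\qquad \int\gamma'^2\le Ch^{-2}\int\gamma^2.$$

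Each weight thus has $\int|\omega|\le CL$ and $\operatorname{TV}(\omega)\le CL/h$. The total error in (4) is $O(Lp^{-2/5}+L^2\delta^{1/3})=o(1)$. The main terms add up to

$$\int_{-R}^R\big[\{\gamma(u)+\nu_1u\psi(u)\}^2+\|\mu+\psi(u)\nu^\perp\|^2\big]\varphi(u)\,du.$$

This is $1+o(1)$, because $R\to\infty$, $E\psi(Z)=0$ and $E\psi(Z)^2=\kappa^2$.

Finally, $|z|^2\le CL(n^{1/3}+pK)$ and $\dim z=o(n)$. The claim for $H$ follows from (F3) with $x=1/L$. ∎

*Contraction.* Put $c_a=a^\top\widehat\Sigma\alpha/a^\top\widehat\Sigma a=1+O(\delta)$ and $v^*=\alpha/c_a-a$. Then $v^{*\top}\widehat\Sigma a=0$ and $|v^*|\le C\delta$. Let $\gamma^*$ be the linear interpolant of $u\mapsto G(c_au)$. When $\chi=1$, Taylor's formula gives

$$|G(U)-\gamma^*(a^\top X)-\widehat\psi(a^\top X)v^{*\top}X|\le C\{h^2+(v^{*\top}X)^2+(L^{-4}+R\delta)|v^{*\top}X|\}.$$

Hence the remainder

$$\rho=\chi\{G(U)+m-\gamma^*(a^\top X)-m_V-\widehat\psi(a^\top X)v^{*\top}X\}$$

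satisfies

$$\|\rho\|\le C(h^2+L^{-4}\delta+b_n). \tag{A.10}$$

In Step III, $h^2\le\delta^{4/3}\le L^{-4}\delta$.

Let $\Delta$ be the coordinate vector of the fitted function minus the function given by $(\gamma^*,m_V,v^*)$. The normal equations give

$$\Delta=H^{-1}\operatorname{ave}(z\rho)+H^{-1}\operatorname{ave}(z\varepsilon). \tag{A.11}$$

On the event in Lemma A.3, the first term has norm at most $C(\operatorname{ave}\rho^2)^{1/2}$. Given the covariates, the second is centered with covariance $\sigma^2H^{-1}/N$. By Markov's inequality, with probability at least $1-CL^{-2}$,

$$|\widehat v-v^*|\le CL\{L^{-4}\delta+b_n+(p/n_0)^{1/2}\}.$$

For $\delta=\delta_t$ with $t<t_*$, the right side is at most $C\delta_t/L$. Since $a_{t+1}$ is the normalization of $\alpha+c_a(\widehat v-v^*)$, it follows that $|a_{t+1}-\alpha|\le\delta_t/2$ for large $p$. There are at most $L$ such rounds. With probability tending to one, (A.8) therefore holds in the last round with $\delta=\delta_{t_*}\le L^3(p/n)^{1/2}$.

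*The last round.* Now $N=n\{1+o(1)\}$, and (A.10) gives $\|\rho\|=o\{(p/n)^{1/2}\}$. Let $\Pi$ be the coordinate projection on the $v$ factor or on the $\mu$ factor, and let $d\ge p-1$ be its rank. Given the covariates, $\Pi(H^{-1}-I)\operatorname{ave}(z\varepsilon)$ has second moment

$$\frac{\sigma^2}N\operatorname{tr}\{\Pi(H^{-1}-I)H(H^{-1}-I)\}=o(d/n).$$

Consequently

$$\Pi\Delta=\operatorname{ave}(\Pi z\,\varepsilon)+o_P\{(d/n)^{1/2}\}. \tag{A.12}$$

*Proof of Theorem 4.1.* For the chosen basis $(v_k)$ of the $v$ factor, $\sum_kv_kv_k^\top=\kappa^{-2}(\Sigma^{-1}-v_0v_0^\top)$ for some $v_0$ with $v_0^\top\Sigma v_0=1$. Thus (A.12) reads

$$\widehat v-v^*=\kappa^{-2}(\Sigma^{-1}-v_0v_0^\top)\operatorname{ave}\{\chi\widehat\psi(a^\top X)X\varepsilon\}+o_P\{(p/n)^{1/2}\}.$$

Also

$$\widehat\alpha-\alpha=c_a(I-\alpha\alpha^\top)(\widehat v-v^*)+O(|\widehat v-v^*|^2).$$

The terms containing $v_0v_0^\top$ or $\alpha\alpha^\top$ change the leading term by $O_P(n^{-1/2})$. We have $|X|^2\le Cp$ and $\|\chi\widehat\psi(a^\top X)-\psi(U)\|\to0$, so replacing $\chi\widehat\psi(a^\top X)$ by $\psi(U)$ has mean square effect $o(p/n)$. The same is true of restoring the $o(n)$ earlier observations. This proves (8).

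Let $\xi=\kappa^{-2}\Sigma^{-1}\psi(U)X\varepsilon$. By (A.5) with $\omega=\psi^2$,

$$\operatorname{cov}\xi=\sigma^2\kappa^{-2}\Sigma^{-1}+O(1)\alpha\alpha^\top+o(1) \tag{A.13}$$

in operator norm. For the average $\bar\xi$ of $n$ copies, $E|\bar\xi|^2=\{1+o(1)\}\mathcal R_n$, and

$$\operatorname{var}|\bar\xi|^2\le n^{-3}E|\xi|^4+2n^{-2}\|\operatorname{cov}\xi\|_F^2\le C(p^2n^{-3}+pn^{-2})=o(\mathcal R_n^2).$$

The second assertion follows. ∎

*Proof of Theorem 4.2(i,ii).* Choose $l$ so that $\widehat m+l(a^\top X)-m_V\in V^\perp$. The coordinates of this function are given by (A.12) for the $\mu$ factor. By Lemma A.3, $E\{(1-\chi)\mu^2\}=o(1)\|\mu\|^2$ uniformly on $V^\perp$. Removing $\chi$, restoring the earlier observations and adding the two missing basis functions therefore each have mean square effect $o(D/n)$. Hence, in $L^2(P_X)$,

$$\widehat m+l(a^\top X)-m_V=\bar\Phi^\top\frac1n\sum_{i=1}^n\bar\Phi(X_i)\varepsilon_i+o_P\{(D/n)^{1/2}\}.$$

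The argument for (A.11) and (A.12), with $z=\bar\Phi$ and $\rho=m-m_V$, gives the same expansion for $\widehat m^{\rm OR}-m_V$. The squared norm of the leading term has mean $\sigma^2(D+1)/n$ and variance at most $C(pKDn^{-3}+Dn^{-2})=o(D^2/n^2)$. Since $b_n^2=o(D/n)$, (i) follows.

The fit defining $\widehat G$ also satisfies (A.8). Its $\gamma$ factor has dimension $O(Rn^{1/5})$, and $h^4\le n^{-4/5}+\delta^2$. By (A.10) and (A.11), the squared error in this factor is $O_P(Rn^{-4/5}+\delta^2+b_n^2)$. Also $\int_{-R}^R(\gamma^*-G)^2\varphi\le C(h^4+\delta^2)$. Since $\delta^2\le L^6p/n$, (ii) follows. ∎

### A.6. Proof of Theorem 4.3

Subtract the known $m$. We use Corollary 2.2 with $V$ the affine functions, for which (C2) holds after enlarging $\Lambda$.

Fix a large $\tau$. Draw $\alpha_0$ uniformly, then draw $v\sim N\{0,(\tau/n)(I-\alpha_0\alpha_0^\top)\}$, and put $\alpha=(\alpha_0+v)/|\alpha_0+v|$. By rotational invariance, $\alpha$ is uniform. Let $P$ be the joint law of $\alpha_0$, $v$ and the data. Let $P'$ be the corresponding law when

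$$Y_i=G(\alpha_0^\top X_i)+\psi(\alpha_0^\top X_i)v^\top X_i+\varepsilon_i.$$

We have $|\alpha-\alpha_0-v|\le|v|^2/2$ and $|\alpha-\alpha_0|\le2|v|$. The two regression functions thus differ by at most $C|v|^2$ in $L^2(P_X)$, and

$$\operatorname{KL}(P,P')\le CnE|v|^4\le C\tau^2p^2/n=o(p). \tag{A.14}$$

Under $P'$, given $\alpha_0$ and the data, $v$ is normal on $\alpha_0^\perp$. Its covariance $S$ is the inverse of the compression to $\alpha_0^\perp$ of

$$M=(n/\tau)I+\sigma^{-2}\sum_i\psi(\alpha_0^\top X_i)^2X_iX_i^\top.$$

Thus $\|S\|_{\rm op}\le\tau/n$. Eigenvalue interlacing and the Cauchy–Schwarz inequality give

$$\operatorname{tr}S\ge\operatorname{tr}M^{-1}-\frac\tau n\ge\frac{(\operatorname{tr}\Sigma^{-1})^2}{\operatorname{tr}(\Sigma^{-1}M\Sigma^{-1})}-\frac\tau n.$$

The event $\alpha_0\in\mathcal A$ has probability tending to one. On it, (A.5) and Chebyshev's inequality show that the denominator is

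$$n\operatorname{tr}(\Sigma^{-1})\{\kappa^2/\sigma^2+O(1/\tau)+o_P(1)\}.$$

For $\tau$ large enough, the event $\mathcal E=\{\operatorname{tr}S\ge(1-\epsilon/4)\mathcal R_n\}$ therefore has probability tending to one. It depends only on $\alpha_0$ and the covariates.

By Anderson's inequality, among balls of a given radius a normal law gives the largest mass to the ball centered at its mean. By [12, Lemma 1],

$$P\{|N(0,S)|^2\le\operatorname{tr}S-x\}\le\exp\{-x^2/(4\operatorname{tr}S^2)\}.$$

Take $x=\epsilon\mathcal R_n/4$, and note that $\operatorname{tr}S^2\le p\tau^2/n^2$. The event

$$\mathcal F=\mathcal E\cap\Big\{\min_\pm|\pm\widetilde\alpha-\alpha_0-v|^2\le(1-\epsilon/2)\mathcal R_n\Big\}$$

then has $P'(\mathcal F)\le2\exp(-c\epsilon^2p/\tau^2)$. The data processing inequality and (A.14) give

$$P(\mathcal F)\le\frac{\operatorname{KL}(P,P')+\log2}{\log\{1/P'(\mathcal F)\}}\to0.$$

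Since $|\alpha-\alpha_0-v|=O_P(p/n)=o_P(\mathcal R_n^{1/2})$, the theorem follows. ∎

### A.7. Proof of Corollary 4.4

By (A.6), $\widehat\kappa/\kappa\to1$ and $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_{\rm op}\to0$ in probability. In the last round, the retained fraction of observations tends to one. Also $|\Delta|=o_P(1)$ by (A.11), since $\dim z=o(n)$. Hence $\widehat\sigma/\sigma\to1$ in probability.

For each $\epsilon>0$, the expected fraction of coordinates in which the remainder in (8) exceeds $\epsilon n^{-1/2}$ tends to zero. By (A.13), $\operatorname{var}\xi_j=\sigma^2\kappa^{-2}(\Sigma^{-1})_{jj}+o(1)$ uniformly over the coordinates with $\alpha_j^2\le p^{-1/2}$, which are all but at most $p^{1/2}$. The $\xi_j$ have bounded fourth moments, so the central limit theorem holds uniformly over these coordinates. Averaging over $j$ completes the proof. ∎

## References

[1] Aida, S. and Stroock, D. (1994), 'Moment estimates derived from Poincaré and logarithmic Sobolev inequalities', *Mathematical Research Letters* **1**, 75–86.

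[2] Amit, Y. (1996), 'Convergence properties of the Gibbs sampler for perturbations of Gaussians', *The Annals of Statistics* **24**, 122–140.

[3] Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2020), 'Normal approximation for weighted sums under a second-order correlation condition', *The Annals of Probability* **48**, 1202–1219.

[4] Bruna, J., Pillaud-Vivien, L. and Zweig, A. (2023), 'On single index models beyond Gaussian data', arXiv:2307.15804.

[5] Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024), 'Computational-statistical gaps in Gaussian single-index models', *Conference on Learning Theory*.

[6] Diaconis, P. and Freedman, D. (1984), 'Asymptotics of graphical projection pursuit', *The Annals of Statistics* **12**, 793–815.

[7] Eftekhari, H., Banerjee, M. and Ritov, Y. (2019), 'Inference in high-dimensional single-index models under symmetric designs', arXiv:1909.03540.

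[8] Guo, Z. and Zhang, C.-H. (2022), 'Extreme eigenvalues of nonlinear correlation matrices with applications to additive models', *Stochastic Processes and their Applications* **150**, 1037–1058.

[9] Hall, P. and Li, K.-C. (1993), 'On almost linearity of low dimensional projections from high dimensional data', *The Annals of Statistics* **21**, 867–889.

[10] Hristache, M., Juditsky, A. and Spokoiny, V. (2001), 'Direct estimation of the index coefficient in a single-index model', *The Annals of Statistics* **29**, 595–623.

[11] Klartag, B. and Sodin, S. (2012), 'Variations on the Berry–Esseen theorem', *Theory of Probability and its Applications* **56**, 403–419.

[12] Laurent, B. and Massart, P. (2000), 'Adaptive estimation of a quadratic functional by model selection', *The Annals of Statistics* **28**, 1302–1338.

[13] Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence.

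[14] Leeb, H. (2013), 'On the conditional distributions of low-dimensional projections from high-dimensional data', *The Annals of Statistics* **41**, 464–483.

[15] Li, K.-C. (1991), 'Sliced inverse regression for dimension reduction', *Journal of the American Statistical Association* **86**, 316–327.

[16] Li, K.-C. (1992), 'On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma', *Journal of the American Statistical Association* **87**, 1025–1039.

[17] Ma, S., Lian, H., Liang, H. and Carroll, R. J. (2017), 'SiAM: A hybrid of single index models and additive models', *Electronic Journal of Statistics* **11**, 2397–2423.

[18] Mondelli, M. and Montanari, A. (2019), 'Fundamental limits of weak recovery with applications to phase retrieval', *Foundations of Computational Mathematics* **19**, 703–773.

[19] Pisier, G. (1986), 'Probabilistic methods in the geometry of Banach spaces', in *Probability and Analysis*, Lecture Notes in Mathematics **1206**, Springer, Berlin, 167–241.

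[20] Steinberger, L. and Leeb, H. (2018), 'On conditional moments of high-dimensional random vectors given lower-dimensional projections', *Bernoulli* **24**, 565–591.

[21] Stone, C. J. (1985), 'Additive regression and other nonparametric models', *The Annals of Statistics* **13**, 689–705.

[22] Tropp, J. A. (2015), 'An introduction to matrix concentration inequalities', *Foundations and Trends in Machine Learning* **8**, 1–230.

[23] Wahl, M. (2014), 'A theory of nonparametric regression in the presence of complex nuisance components', arXiv:1403.1088.
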